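# The Optimal Rate of Federated Averaging with Cyclic Client Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cho et al. (2023) bounded the error of Federated Averaging (FedAvg) on Polyak–Łojasiewicz (PL) objectives when $\bar K$ groups of clients take turns being available. We determine the optimal rate in their model, up to universal constants, for local GD, local SGD and shuffled SGD. Under the same assumptions, our upper bound removes a factor $\bar K$ from the leading terms, all logarithmic factors, and the minimum number of rounds. For large enough condition numbers, a lower bound matches it in every parameter. It holds for every step-size schedule whose effective steps are at most $2/L$, where $L$ is the smoothness constant. One construction, a PL function with a row of narrow gates, accounts for the errors due to cyclic order, client sampling, gradient noise and client drift.

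## 1 Introduction

In cross-device federated learning (FL), time zones and limits on repeated participation determine which clients the server can reach. Cho et al. [1] model this by dividing $M$ clients into $\bar K$ groups that are visited in a fixed order, with $N$ clients sampled in each round. Their main theorem treats local GD on an $L$-smooth, $\mu$-PL objective. For $T\ge7\kappa\bar K\log(MT^2/\bar K^2)$ rounds, it bounds the error by

$$
\frac{\bar K^2\Delta}{MT^2}+\tilde O\!\left(\frac{\kappa^2\bar K^2\alpha^2}{\mu T^2}\right)+\tilde O\!\left(\bar K\cdot\frac{\kappa\rho\gamma^2}{\mu NT}\right),\qquad \rho=\frac{M/\bar K-N}{M/\bar K-1}. \tag{1}
$$

Here $\kappa=L/\mu$, $\Delta$ is the initial gap, and $\alpha$ and $\gamma$ measure heterogeneity between and within groups. They give analogous bounds for local SGD and shuffled SGD, and no lower bounds.

We show that the optimal worst-case error for local GD is of order

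$$
\min\left\{\Delta,\ \ \Delta e^{-\Theta(T/\kappa)}+\frac{\alpha^2}{\mu}\min\Big\{1,\frac{\kappa^2\bar K^2}{T^2}\Big\}+\frac{\kappa\rho\gamma^2}{\mu NT}\right\}.
$$

This holds for all $T$ and all $\kappa$ above a universal constant. The optimum is taken over all step-size sequences in $[0,2/L]$. We also obtain the optimal rates for the other two local procedures. In particular, the extra cost of intermediate cycle lengths suggested by (1) comes from the analysis and is not incurred by the algorithm.

The lower bound is the main technical contribution. A schedule may skip groups, reweight them, or mix tiny steps with large ones. Arguments based on the stationary behavior of a constant step therefore do not apply. We instead build a function on which progress requires passing through order $\kappa$ narrow gates, and bound the number of gates that any schedule can pass.

## 2 Related Work

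### 2.1 Client Participation in FL

Wang and Ji [2] and Crawshaw and Liu [3] handle periodic participation by amplifying updates or adding control variates. Their nonconvex guarantees already have a gradient-noise term free of $\bar K$. So does the stagewise proximal method of Vangapally et al. [4] for AUC maximization under a PL condition and bounded gradients. Cancellation of noise over a cycle is thus a known idea, which we apply to the unmodified algorithm of [1]. Randomly permuted client orders are studied in [5, 6].

### 2.2 Shuffling-based Methods

With $N=M/\bar K$ and local GD, the algorithm is incremental gradient descent. Koloskova et al. [7] allow steps of order $1/L$ for that method by analyzing windows shorter than an epoch. Our upper bound uses this idea, together with stagewise halving of the step [8].

The closest lower bounds are those of Kim, Cha and Yun [9], for constant steps. In our notation they prove $\Omega(\kappa^2\bar K^2\alpha^2/(\mu T^2))$ when $\kappa\ge\bar K$ and $T/\bar K\ge\max\{\kappa^3/\bar K^2,\kappa^{3/2}\}$. That instance permits gradient deviations of $\alpha+\kappa\|\nabla F\|$, so it lies outside the class of [1]. With deviations bounded by $\alpha$, their large-epoch bound is smaller by a factor $\kappa$.

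The constant-step bound of Cha, Lee and Yun [10] covers all orders and lacks the factor $\bar K^2$. For local shuffling, the bounds of Yun, Rajput and Sra [11] leave a gap of $\kappa^2$; see the survey [12]. The hard instances in these works are strongly convex, whereas ours are only PL.

### 2.3 Lower Bounds under the PL Condition

Oracle lower bounds are known for the exponential term [13] and for the single-machine noise term $\kappa\sigma^2/(\mu T)$ [14]. The dependence of that noise term on $\kappa$ is therefore not new. The probabilistic zero-chain of [14] does not address sampling among finitely many smooth clients, cyclic order, or drift.

That transverse fluctuations can stop descent along a valley is known as entropic trapping [15]. A related iterate bias appears in [16]. We turn this effect into a bound that is uniform over schedules.

## 3 Problem Formulation

**System Model.** The objective is $F=\frac1M\sum_mF_m$, with minimum $F^*$ and $F(w_0)-F^*\le\Delta$. The clients form $\bar K$ disjoint groups of size $n=M/\bar K$. In round $t=0,\dots,T-1$, group $1+(t\bmod\bar K)$ is available, and $G_t$ denotes its average loss. The server draws a fresh uniform $N$-subset $\mathcal S_t$ of this group. Following [1], we call this pattern CyCP.

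**Client Local Update.** Each $m\in\mathcal S_t$ starts from $w^m_{t,0}=w_t$, and

$$
w^m_{t,l+1}=w^m_{t,l}-\eta_tg^m_{t,l}\quad(0\le l<\tau),\qquad w_{t+1}=w_t+\frac\beta N\sum_{m\in\mathcal S_t}(w^m_{t,\tau}-w_t).
$$

The gradient $g^m_{t,l}$ is evaluated at $w^m_{t,l}$ in one of three ways.

1. **GD:** $\tau=1$ and the full local gradient is used.
2. **SGD:** each step uses a fresh, unbiased minibatch gradient.
3. **Shuffled SGD (SSGD):** $F_m$ is the average of $\tau$ components $F_{m,j}$, visited in a fresh uniformly random order.

The server factor $\beta\ge1$ is fixed, and $\beta=1$ is plain averaging. We include it because the local SGD proof in [1] uses $\beta=N$.

**Schedules.** The *effective step* is $h_t=\beta\tau\eta_t$. Thus $w_t-w_{t+1}$ is $h_t$ times the average of the $N\tau$ gradients of round $t$. A schedule is *admissible* if it is deterministic and $0\le h_t\le2/L$ for all $t$. It may depend on $T$ and on the instance, and it need not be monotone.

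Throughout, $c$ and $C$ denote positive universal constants.

## 4 Convergence Analysis

### 4.1 Assumptions

**Assumption 1 (Smoothness).** Each $F_m$ is $L$-smooth. For SSGD each component is $L$-smooth, as is also used in the proof in [1].

**Assumption 2 (PL).** $\frac12\|\nabla F\|^2\ge\mu(F-F^*)$ everywhere, and $\kappa=L/\mu\ge1$.

**Assumption 3 (Heterogeneity).** Everywhere, $\|\nabla G_t-\nabla F\|\le\alpha$, and $\|\nabla F_m-\nabla G_t\|\le\gamma$ for each client $m$ available in round $t$.

**Assumption 4 (Local Noise).** For SGD, minibatch gradients have variance at most $\sigma^2$. For SSGD, $\|\nabla F_{m,j}-\nabla F_m\|\le\sigma$ everywhere. For GD, $\sigma=0$.

For SSGD, our $\tau$ and $\sigma$ are the $B$ and $\bar\nu$ of [1]. We set $\alpha=0$ if $\bar K=1$, and $\gamma=\rho=0$ if $n=1$. Define a variance parameter and a drift parameter,

$$
V=\frac{\rho\gamma^2}{N}+\mathbf 1_{\{\text{SGD}\}}\frac{\sigma^2}{N\tau},\qquad D=\mathbf 1_{\{\tau\ge2\}}\frac{\gamma^2+\sigma^2/\tau}{\beta^2},
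$$

and let

$$
\mathcal E_T=\frac{\alpha^2}{\mu}\min\Big\{1,\frac{\kappa^2\bar K^2}{T^2}\Big\}+\frac{\kappa V}{\mu T}+\frac{\kappa^2D}{\mu T^2}.
$$

### 4.2 Convergence for CyCP with Local GD, SGD and SSGD

**Theorem 1 (Upper Bound).** For every $T\ge1$ there is an admissible schedule $(h_t)$, depending only on $L,\mu,\bar K,T$, such that under Assumptions 1–4 each of the three procedures satisfies

$$
\mathbb E[F(w_T)]-F^*\le\Delta e^{-T/(80\kappa)}+C\,\mathcal E_T.
$$

The proof is in Appendix A.

**Dependence on $\bar K$.** The $1/T$ terms in Theorems 1–3 of [1] add up to $\tilde O(\bar K\kappa V/(\mu T))$. Theorem 1 divides them by $\bar K$. Its exponential term is at most the first term of (1) once $T\ge80\kappa\log(MT^2/\bar K^2)$, a threshold with no factor $\bar K$.

**Dependence on the Server Factor.** The drift term stated for local SGD in [1] carries a factor $N^{-2}$. We recover it with $\beta=N$. The next theorem shows that plain averaging cannot achieve it.

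### 4.3 A Matching Lower Bound

**Theorem 2 (Lower Bound for All Admissible Schedules).** There is a universal $\kappa_0$ with the following property. Fix a local procedure and any values of $T,M,\bar K,N,\tau,\beta,L,\mu,\Delta,\alpha,\gamma,\sigma$ allowed above, with $\kappa\ge\kappa_0$. Then there is an instance satisfying Assumptions 1–4, with $F(w_0)-F^*\le\Delta$, on which

$$
\mathbb E[F(\hat w)]-F^*\ge c\,\min\big\{\Delta,\ \Delta e^{-8T/\kappa}+\mathcal E_T\big\}
$$

for every admissible schedule and every output $\hat w$ in the convex hull of $w_0,\dots,w_T$.

The proof is in Appendix B. The zero schedule has error at most $\Delta$, so Theorems 1 and 2 match up to universal constants, including one in the exponent.

In the hard instances all losses differ by linear functions. Assuming that the clients have identical Hessians would therefore not improve the rate. The instance for the $\alpha$ term is two-dimensional.

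Solving the two bounds for $T$ gives the round complexity.

**Corollary 1.** Let $\kappa\ge\kappa_0$ and $\epsilon\le c\Delta$. If $\epsilon\le c\alpha^2/\mu$, the least number of rounds in which an admissible schedule guarantees expected error $\epsilon$ is

$$
\Theta\!\left(\kappa\log\frac\Delta\epsilon+\frac{\kappa V}{\mu\epsilon}+\frac{\kappa\sqrt D}{\sqrt{\mu\epsilon}}+\frac{\kappa\bar K\alpha}{\sqrt{\mu\epsilon}}\right).
$$

If instead $\epsilon\ge C\alpha^2/\mu$, the same holds without the last term.

**Do Intermediate Cycle Lengths Hurt?** Corollary 1 of [1] compares leading terms at fixed $\gamma$ and assigns a higher cost to $1<\bar K<M/N$ than to $\bar K=1$. The true leading term depends on $\bar K$ only through $\rho=(M-N\bar K)/(M-\bar K)$, which is nonincreasing in $\bar K$. Hence, up to universal constants, a longer cycle never increases that term. For the same reason, the condition $\gamma^2\ge M\sigma^2/(N\tau)$ in Corollary 2 of [1] is not needed. A long cycle costs only through the $\alpha$ term.

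## 5 Concluding Remarks

We have determined the worst-case rate of FedAvg under CyCP for three local procedures. The lower bound concerns this algorithm with admissible schedules. It does not cover effective steps above $2/L$, momentum, or control variates. The constant $\kappa_0$ from our proof is very large, and we have not optimized it. Whether larger effective steps can improve on $\mathcal E_T$ remains open.

## Appendix A. Proofs for the Upper Bound

### A.1 Intermediate Results

Write $\mathbb E_t$ for expectation given the history before round $t$.

**Lemma A.1 (One Round).** If $h_t=h\le1/(20L)$, then $w_{t+1}=w_t-h(\nabla G_t(w_t)+\zeta_t+d_t)$, where

$$
\mathbb E_t\zeta_t=0,\qquad\mathbb E_t\|\zeta_t\|^2\le V,\qquad\mathbb E_t\|d_t\|^2\le12L^2h^2\big(\|\nabla F(w_t)\|^2+\alpha^2+D\big).
$$

**Lemma A.2 (One Window).** Let $h\le1/(20L)$. Put $k=\bar K$ if $\bar Kh\le1/(20L)$, and $k=1$ otherwise. If rounds $t,\dots,t+k-1$ use step $h$, then

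$$
\mathbb E_t[F(w_{t+k})]-F^*\le\Big(1-\frac{\mu kh}2\Big)(F(w_t)-F^*)+440\,kh\,\Phi(h),
$$

where $\Phi(h)=\alpha^2\min\{1,(\bar KLh)^2\}+LhV+L^2h^2D$.

### A.2 Proof of Theorem 1

Let $J$ be the largest integer $j\ge1$ with $340\kappa2^j\le T$, or $J=0$ if there is none. Stage $j=0,\dots,J$ uses the step $h^{(j)}=2^{-j}/(20L)$. Its window length $k_j$ in Lemma A.2 is at most $2^j$.

For $j\ge1$, the length of stage $j$ is the least multiple of $k_j$ that is at least $84\kappa2^j$. These stages take at most $170\kappa2^J\le T/2$ rounds in total. Stage $0$ has $k_0=1$ and takes all the remaining rounds.

Let $E_j$ be the expected gap after stage $j$. Iterating Lemma A.2 and using $e^{-2.1}\le1/8$ gives

$$
E_0\le\Delta e^{-T/(80\kappa)}+\frac{880}\mu\Phi(h^{(0)}),\qquad E_j\le\frac{E_{j-1}}8+\frac{880}\mu\Phi(h^{(j)}).
$$

Since $\Phi(2h)\le4\Phi(h)$, we obtain $E_J\le\Delta e^{-T/(80\kappa)}+1760\,\Phi(h^{(J)})/\mu$. Maximality of $J$ gives $Lh^{(J)}\le34\kappa/T$. Hence $\Phi(h^{(J)})/\mu\le34^2\mathcal E_T$. ∎

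### A.3 Proofs of the Intermediate Lemmas

**Proof of Lemma A.1.** Condition on the history and on $\mathcal S_t$. Decompose

$$
g^m_{t,l}=\nabla F_m(w_t)+\xi^m_l+\delta^m_l.
$$

For GD and SGD, take $\xi^m_l=g^m_{t,l}-\nabla F_m(w^m_{t,l})$. For SSGD with permutation $\pi$, take $\xi^m_l=\nabla F_{m,\pi(l)}(w_t)-\nabla F_m(w_t)$. In all cases,

$$
\|\delta^m_l\|\le L\|w^m_{t,l}-w_t\|,\qquad\mathbb E\Big\|\sum_{j<l}\xi^m_j\Big\|^2\le l\sigma^2.
$$

For SGD, the second bound follows from orthogonality of martingale differences. For SSGD, the $\xi^m_j$ are exchangeable and sum to zero, so their pairwise inner products have nonpositive mean.

Let $\zeta_t$ be the average over $m,l$ of $\nabla F_m(w_t)-\nabla G_t(w_t)+\xi^m_l$, and let $d_t$ be the average of $\delta^m_l$. Sampling without replacement contributes mean zero and variance at most $\rho\gamma^2/N$ to $\zeta_t$. The average of the $\xi^m_l$ vanishes for GD and SSGD. For SGD, given $\mathcal S_t$, it has mean zero and variance at most $\sigma^2/(N\tau)$. This proves the claims on $\zeta_t$.

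If $\tau=1$, then $d_t=0$. Otherwise let $X=\max_l\mathbb E\|w^m_{t,l}-w_t\|^2$. Since $\tau\eta_t=h/\beta$,

$$
X\le3(h/\beta)^2\big(\|\nabla F_m(w_t)\|^2+\sigma^2/\tau+L^2X\big).
$$

Use $3L^2h^2\le1/4$ and $\|\nabla F_m\|^2\le3(\|\nabla F\|^2+\alpha^2+\gamma^2)$. This gives $X\le12h^2(\|\nabla F(w_t)\|^2+\alpha^2+D)$, and Jensen's inequality finishes the proof. ∎

**Proof of Lemma A.2.** Put $x=w_t$, $g=\nabla F(x)$, $H=kh$, $u=LH\le1/20$ and $\Phi=\Phi(h)$. For a round $r$ in the window, let $e_r=\nabla G_r(w_r)-\nabla G_r(x)+d_r$, so that

$$
w_{r+1}=w_r-h(\nabla G_r(x)+\zeta_r+e_r).
$$

Let $X$ and $Z$ be the maxima over the window of $\mathbb E_t\|w_r-x\|^2$ and $\mathbb E_t\|e_r\|^2$. Lemma A.1 and orthogonality of the $\zeta_r$ give

$$
X\le4H^2\big(\|g\|^2+\alpha^2+V/k+Z\big),
$$

$$
Z\le2L^2X+24L^2h^2\big(2\|g\|^2+2L^2X+\alpha^2+D\big).
$$

The coefficient of $X$ in the second line is at most $3L^2$. Substituting the first line,

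$$
(1-12u^2)Z\le60u^2\|g\|^2+36u^2\alpha^2+12u^2V/k+24L^2h^2D.
$$

Since $u\le\min\{1/20,\bar KLh\}$ and $u^2/k\le Lh$, we get $Z\le0.16\|g\|^2+38\Phi$.

Now write $w_{t+k}=x-H(g+\bar\zeta+\psi)$. Here $\bar\zeta$ is the window average of $\zeta_r$, and $\psi$ is the window average of $\nabla G_r(x)-g+e_r$. If $k=\bar K$, the terms $\nabla G_r(x)-g$ sum to zero. Otherwise $\bar KLh>1/20$, so $\alpha^2\le400\Phi$. In both cases,

$$
\mathbb E_t\|\psi\|^2\le800\Phi+2Z\le0.32\|g\|^2+876\Phi.
$$

By smoothness and $\mathbb E_t\bar\zeta=0$,

$$
\begin{aligned}
\mathbb E_tF(w_{t+k})&\le F(x)-H\,\mathbb E_t\langle g,g+\psi\rangle+LH^2\,\mathbb E_t\|g+\psi\|^2+LH^2V/k\\
&\le F(x)-\tfrac H2\|g\|^2+\tfrac H2\mathbb E_t\|\psi\|^2+HLhV\\
&\le F(x)-\tfrac H4\|g\|^2+440H\Phi.
\end{aligned}
$$

The second line uses $2\langle g,g+\psi\rangle=\|g\|^2+\|g+\psi\|^2-\|\psi\|^2$ and $LH\le1/2$. Assumption 2 completes the proof. ∎

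## Appendix B. Proofs for the Lower Bound

### B.1 The Gated Objective

We work in normalized units and rescale in Section B.3. Set

$$
A=320,\qquad W=2A+1,\qquad U=8W,\qquad L_0=3000,\qquad\bar h=2/L_0.
$$

The steps are deterministic and satisfy $0\le h_t\le\bar h$. For an integer $P\ge1$, put $R=2\pi P$. For $y\in\mathbb R^d$ and $z\in\mathbb R$, define

$$
f(y,z)=\frac{z^2}{2R}+\frac{\|y\|^2}2+a(z)\chi(y),
$$

where

$$
\chi(y)=1-e^{-\|y\|^2},\qquad a(z)=A(1-\cos z)\,\mathbf 1_{[R,2R]}(z).
$$

The minimum of $f$ is $0$, and the algorithm starts at $(0,2R)$. The *gates* are the $P$ intervals of $z$ with radius $1$ and centers $R+3\pi/2+2\pi i$, for $0\le i<P$. In a gate $a'\le-A/2$. Also, $\chi\ge1/2$ when $\|y\|\ge1$. Therefore

$$
\partial_zf(y,z)\le2-80\cdot\mathbf 1\{\|y\|\ge1\}\qquad\text{for }z\text{ in a gate}. \tag{2}
$$

So a gate pushes the iterate back unless $y$ is small.

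**Perturbations.** Every loss is $f(y,z)-\langle b,y\rangle$, where $b$ depends on the client or the sample. We call each gradient evaluation a *query*, and write $b^m_{t,l}$ for the vector used in query $(t,m,l)$. A *$k$-point simplex* is a set of $k$ unit vectors with pairwise inner products $-1/(k-1)$. Such vectors sum to zero. For a magnitude $v>0$ we use four families.

- **(a) Group shifts** ($\bar K\ge2$, $d=1$). The first $\lfloor\bar K/2\rfloor$ groups have $b=v$. The others have $b=-v\lfloor\bar K/2\rfloor/\lceil\bar K/2\rceil$.
- **(b) Client shifts** ($n\ge2$). In each group, the clients' vectors are $v$ times an $n$-point simplex.
- **(c) SGD noise.** Let $d=(N\tau T)^2$. Every client holds $2d$ samples, whose vectors are $\pm v$ times the standard basis vectors. The batch size is one.
- **(d) SSGD components** ($\tau\ge2$). At each client, the components' vectors are $v$ times a $\tau$-point simplex.

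In every family the global objective is $f$. Assumptions 3 and 4 hold with one of $\alpha,\gamma,\sigma$ equal to $v$ and the other two equal to zero.

In (c), the $N\tau T$ sampled coordinates are distinct with probability at least $1/2$. All lemmas about (c) are conditional on an arbitrary sequence of distinct coordinates. The signs then remain independent and uniform.

**Reference Process.** Let $Y_t$ and $Y^m_{t,l}$ be the iterates of the same algorithm on the losses $\|y\|^2/2-\langle b,y\rangle$, with the same samples and $Y_0=0$. Then

$$
Y^m_{t,l+1}=(1-\eta_t)Y^m_{t,l}+\eta_tb^m_{t,l},\qquad Y_{t+1}=(1-\lambda_t)Y_t+\lambda_t\bar b_t. \tag{3}
$$

Here $\lambda_t=\beta(1-(1-\eta_t)^\tau)\in[h_t/2,h_t]$ and $\bar b_t=\frac1N\sum_{m,l}\omega_lb^m_{t,l}$. The weights $\omega_l\propto(1-\eta_t)^{\tau-1-l}$ sum to one and are at most $2/\tau$.

Let $p_t$ be the fraction of the $N\tau$ queries of round $t$ with $\|Y^m_{t,l}\|\ge W$. An interval $I$ of rounds is a *passage* if

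$$
\sum_{t\in I}h_t(1-40p_t)\ge\tfrac12.
$$

Let $\mathcal N$ be the largest number of pairwise disjoint passages in $\{0,\dots,T-1\}$.

### B.2 Intermediate Results

**Lemma B.1 (Geometry).** The function $f$ is $L_0$-smooth, and $f\le A^2R\|\nabla f\|^2$ everywhere.

**Lemma B.2 (Each Gate Needs a Passage).** If $\mathcal N<P$, then $z_t>R$ for all $t\le T$.

For families (a), (b) and (c), define $s=v$, $s=v\sqrt{\rho/N}$ and $s=2v/\sqrt{N\tau}$, respectively. Lemmas B.3–B.5 assume $s>0$. Round $t$ is *far* if $\|Y_t\|\ge U$ and *near* otherwise, and $\phi_t$ is the indicator that it is far. It is *short* if $h_t<16U/s$ and *long* otherwise. The *duration* of a set of rounds is the sum of their $h_t$.

**Lemma B.3 (Long Rounds Do Not Help).** In families (a), (b) and (c), we have $s/2\le\|\bar b_t\|\le s$, and this norm is deterministic. Every passage $I$ satisfies

$$
\sum_{t\in I\text{ short}}h_t(1-4\phi_t)\ge\tfrac38. \tag{4}
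$$

**Lemma B.4 (Cyclic Order).** In family (a), if $s\ge256U$, then $\mathcal N\le CT/(\bar Ks)$.

**Lemma B.5 (Sampling and Noise).** In families (b) and (c), $\mathbb E\mathcal N\le3+CT/s^2$.

**Lemma B.6 (Client Drift).** Let $\tau\ge2$. Put $s'=v/\beta$ in family (b), and $s'=v/(\beta\sqrt\tau)$ in families (c) and (d). Then $\mathcal N\le16WT/s'$.

### B.3 Proof of Theorem 2

**The exponential term.** Let every loss equal $\mu z^2/2$, with initial gap $\Delta$. Each round multiplies $z$ by a factor in $[1-2/\kappa,1]$. For $\kappa\ge4$, every point in the convex hull of the iterates has gap at least $\Delta(1-2/\kappa)^{2T}\ge\Delta e^{-8T/\kappa}$.

**The remaining terms.** We may assume $\Delta,\mathcal E_T>0$. Take $P=\lfloor\kappa/(4\pi A^2L_0)\rfloor$. For $\varepsilon>0$, define

$$
F(w)=\frac{L_0\varepsilon^2}{L}\,f\Big(\frac{Lw}{L_0\varepsilon}\Big),
$$

and rescale all losses and the initial point in the same way. By Lemma B.1, the losses are $L$-smooth, and $F$ has PL constant $L/(2A^2RL_0)\ge\mu$. Gradients are multiplied by $\varepsilon$. Admissible steps become normalized steps in $[0,\bar h]$. The initial gap is $2RL_0\varepsilon^2/L\le\varepsilon^2/\mu$.

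The quantity $\mu\mathcal E_T$ is a sum of at most five terms. Let $Q$ be the largest term present. Set $\varepsilon^2=\delta^2\min\{\mu\Delta,Q\}$, where $\delta\le1/(256U)$ is a universal constant fixed below. The initial gap is then at most $\Delta$. Choose the family as follows.

| $Q$ | Family | $v$ | Lemma |
|---|---|---|---|
| $\alpha^2\min\{1,\kappa^2\bar K^2/T^2\}$ | (a) | $\alpha/\varepsilon$ | B.4 |
| $\kappa\rho\gamma^2/(NT)$ | (b) | $\gamma/\varepsilon$ | B.5 |
| $\kappa\sigma^2/(N\tau T)$ | (c) | $\sigma/\varepsilon$ | B.5 |
| $\kappa^2\gamma^2/(\beta^2T^2)$ | (b) | $\gamma/\varepsilon$ | B.6 |
| $\kappa^2\sigma^2/(\beta^2\tau T^2)$ | (c) for SGD, (d) for SSGD | $\sigma/\varepsilon$ | B.6 |

In the first row, $s\ge\delta^{-1}\max\{1,T/(\kappa\bar K)\}$. In the next two, $s^2\ge T/(\delta^2\kappa)$. In the last two, $s'\ge T/(\delta\kappa)$. Every row therefore gives $\mathbb E\mathcal N\le3+C\delta\kappa$. For $\delta$ small enough and $\kappa_0$ large enough, this is at most $P/2$.

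By Markov's inequality, $\mathcal N<P$ with probability at least $1/2$. In family (c) this becomes $1/4$ after removing the conditioning. On that event, Lemma B.2 shows that every point in the convex hull of the iterates has normalized coordinate $z>R$. Its gap is thus at least

$$
\frac{RL_0\varepsilon^2}{2L}\ge c\min\{\Delta,\mathcal E_T\}.
$$

Neither instance depends on the schedule. The one with the larger bound proves the theorem. ∎

### B.4 Proofs of the Intermediate Lemmas

**Proof of Lemma B.1.** We have $0\le\chi\le\min\{1,\|y\|^2\}$, $\|\nabla\chi\|\le1$ and $\|\nabla^2\chi\|\le2$. The function $a$ is $C^1$, with $0\le a\le2A$, $|a'|\le A$, and an $A$-Lipschitz derivative. Hence $\nabla f$ is Lipschitz with constant at most $1+7A\le L_0$.

For $z\notin[R,2R]$, we have $f\le\frac R2\|\nabla f\|^2$ directly. Now let $z\in[R,2R]$. Since $\nabla_yf=(1+2a(z)e^{-\|y\|^2})y$, we have $\|\nabla f\|\ge\|y\|$. If $\|y\|^2\le1/(2A)$, then $\partial_zf\ge1-A\|y\|^2\ge1/2$. Thus $\|\nabla f\|^2\ge\max\{\|y\|^2,1/(2A)\}$, and

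$$
f\le2R+2A+\tfrac12\|y\|^2\le\big(4A(R+A)+\tfrac12\big)\|\nabla f\|^2\le A^2R\|\nabla f\|^2,
$$

using $R\ge2\pi$. ∎

**Proof of Lemma B.2.** The difference $y-Y$ starts at zero and obeys (3) with each $b$ replaced by $-a(z)\nabla\chi(y)$. These vectors have norm at most $2A$, and both updates in (3) are convex combinations. So $\|y-Y\|\le2A$ at every query. In particular, $\|Y^m_{t,l}\|\ge W$ implies $\|y^m_{t,l}\|\ge1$.

For $|z|\le3R$ we have $|\partial_zf|\le A+3$, and $\bar h(A+3)<1/4$. Thus, if $|z_t|\le2R+1$, then $z_{t+1}$ and the $z$-coordinates of all queries of round $t$ lie within $1/4$ of $z_t$. If also $|z_t|\ge2R+1/4$, these queries see $\partial_zf=z/R$, so $|z_{t+1}|\le|z_t|$. By induction, $|z_t|\le2R+1$ for all $t$.

Suppose $z_t\le R$ for some $t\le T$, and fix a gate with center $\hat z$. Let $t_2$ be the first time with $z_{t_2}<\hat z-3/4$. Let $t_1-1$ be the last earlier time with $z_{t_1-1}>\hat z+3/4$, which exists because $z_0=2R$. All queries in rounds $t_1,\dots,t_2-1$ lie in the gate, and $z_{t_1}>\hat z+1/2$. By (2),

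$$
1\le z_{t_1}-z_{t_2}\le\sum_{t=t_1}^{t_2-1}h_t(2-80p_t).
$$

These rounds form a passage. Different gates give disjoint passages, so $\mathcal N\ge P$. ∎

**Proof of Lemma B.3.** *Norms.* The claim is immediate in (a). In (b), the mean of any $N$ points of an $n$-point simplex has squared norm

$$
\frac1{N^2}\Big(N-\frac{N(N-1)}{n-1}\Big)=\frac\rho N.
$$

In (c), orthogonality gives $\|\bar b_t\|^2=v^2\sum_l\omega_l^2/N$, which lies in $[v^2/(N\tau),2v^2/(N\tau)]$. By (3), it follows in all three families that

$$
\|Y_t\|\le s,\qquad\|Y_{t+1}-Y_t\|\le2sh_t. \tag{5}
$$

*Far rounds have $p_t\ge1/2$.* In (c), the new vectors are orthogonal to $Y_t$, so $\|Y^m_{t,l}\|\ge(1-\eta_t)^l\|Y_t\|\ge W$ for all queries.

In (a) and (b), a client with vector $b$ has $Y^m_{t,l}=Y_t+\vartheta_l(b-Y_t)$, where $\vartheta_l=1-(1-\eta_t)^l\in[\frac34l\eta_t,l\eta_t]$. If $\|Y^m_{t,l}\|<W\le\|Y_t\|/8$, then

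$$
\tfrac78\|Y_t\|<\vartheta_l\|b-Y_t\|<\tfrac98\|Y_t\|.
$$

Such indices $l$ are positive, and any two have ratio below $\frac43\cdot\frac97<2$. If $l_*$ is the largest, they all lie in $(l_*/2,l_*]$. There are thus at most $\lceil(\tau-1)/2\rceil\le\tau/2$ of them.

*Long near rounds are followed by far rounds.* Let $t\in I$ be long and near, and suppose $I$ contains a later near round. Let $t'$ be the first one. Then $\|Y_{t+1}\|\ge h_ts/4-U$ and $\|Y_{t'}\|<U$. By (5) and $h_ts\ge16U$,

$$
2s\sum_{t<r<t'}h_r\ge\frac{h_ts}4-2U\ge\frac{h_ts}8.
$$

The rounds $r$ in this sum are far, and different $t$ give disjoint sets of them. Allowing for the last near round of $I$, the long near rounds of $I$ have duration at most $\bar h+16\sum_Ih_t\phi_t$. Therefore

$$
\frac12\le\sum_Ih_t(1-20\phi_t)=\sum_Ih_t(1-\phi_t)-19\sum_Ih_t\phi_t\le\bar h+\sum_{I,\text{ short}}h_t(1-\phi_t)-3\sum_Ih_t\phi_t.
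$$

This implies (4). ∎

**Proof of Lemma B.4.** Call a maximal interval of rounds with constant $\bar b_t$ a *run*. Consider a run with $\bar b_t\ge s/2$; the other sign is symmetric. A near round increases $Y_t$ by at least $(h_t/2)(s/2-U)\ge h_ts/8$. Once $Y_t\ge U$, this remains true for the rest of the run.

Hence the near rounds of a run are consecutive, and all but the last have total duration at most $16U/s$. The short near rounds of a run thus have duration at most $32U/s$.

By (4), a passage meets at least $3s/(256U)$ runs. It therefore contains at least $s/(128U)$ boundaries between runs. There are at most $T/\lfloor\bar K/2\rfloor\le3T/\bar K$ boundaries in total. So $\mathcal N\le384UT/(\bar Ks)$. ∎

**Proof of Lemma B.5.** Here the $\bar b_t$ are independent, have mean zero, and have deterministic norms.

*Blocks.* Put $q=(16U/s)^2$. Split the rounds into consecutive blocks, ending a block as soon as its sum of $h_t^2$ reaches $q$. The last block may be incomplete. This partition is deterministic.

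Each block contains at most one long round, and its short rounds satisfy $\sum h_t^2\le2q$. Let $\theta_k$ be the duration of the short rounds of block $k$. Applying Cauchy–Schwarz within each block gives

$$
\Gamma:=\sum_k\theta_k^2\le2qT.
$$

Call block $k$ *good* if $k\ge2$ and $\theta_{k-1}+\theta_k\le1/8$, and *bad* otherwise.

*Passages that meet a bad block.* There are at most $1+64\sum_{k\ge2}(\theta_{k-1}+\theta_k)^2\le1+256\Gamma$ bad blocks. By (4), block $k$ meets at most $2+\frac83\theta_k\le3+2\theta_k^2$ disjoint passages. So at most $3+770\Gamma$ disjoint passages meet a bad block.

*Rounds in good blocks are often far.* Let $\mathcal F_k$ be generated by the $\bar b_r$ in blocks $1,\dots,k$. For a round $t$ in a good block $k$, unroll (3) back to the start of block $k-1$:

$$
Y_t=x+\sum_rX_r,\qquad X_r=\lambda_r\prod_{r<r'<t}(1-\lambda_{r'})\,\bar b_r.
$$

The vector $x$ is $\mathcal F_{k-2}$-measurable. The two blocks have duration at most $1/8+2\bar h\le1/4$, so $\|X_r\|\ge\frac3{16}h_rs$. Block $k-1$ is complete, and hence

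$$
\Lambda:=\|x\|^2+\sum_r\|X_r\|^2\ge9U^2.
$$

Given $\mathcal F_{k-2}$, the number $\Lambda$ is constant, and

$$
\|Y_t\|^2-\Lambda=2\sum_r\Big\langle x+\sum_{r'<r}X_{r'},\,X_r\Big\rangle
$$

is a sum of martingale differences. Its conditional second moment is at most

$$
4\sum_r\Big(\|x\|^2+\sum_{r'<r}\|X_{r'}\|^2\Big)\|X_r\|^2\le2\Lambda^2.
$$

So $\|Y_t\|^2$ has conditional mean $\Lambda$ and conditional second moment at most $3\Lambda^2$. The Paley–Zygmund inequality yields

$$
\mathbb E[\phi_t\mid\mathcal F_{k-2}]\ge\Pr\big(\|Y_t\|^2\ge\Lambda/9\mid\mathcal F_{k-2}\big)\ge\frac{(8/9)^2}3>\frac14. \tag{6}
$$

*Passages that meet only good blocks.* Let $\Sigma_k$ be the sum of $h_t(1-4\phi_t)$ over the short rounds of block $k$. Put $Z_k=\Sigma_k-\mathbb E[\Sigma_k\mid\mathcal F_{k-2}]$ for good $k$, and $Z_k=0$ for bad $k$. Then $\mathbb EZ_k^2\le9\theta_k^2$. By (6), $Z_k\ge\Sigma_k$ for good $k$. The partial sums of $Z_k$ over even $k$ form a martingale, and so do those over odd $k$.

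Consider a passage that meets only good blocks. Its first and last blocks each contribute at most $1/8$ to (4). The blocks strictly between them therefore satisfy $\sum Z_k\ge1/8$. One of the two martingales rises by at least $1/16$ over these blocks. Disjoint passages give disjoint ranges of such blocks.

For each martingale, record the successive stopping times at which it has moved by at least $1/32$ from its last recorded value, initially zero. Any range over which it rises by $1/16$ contains a recorded time. Increments between stopping times, truncated at the last block, are orthogonal. So the expected number of recorded times is at most $32^2$ times the martingale's final second moment. For the two martingales together, this is at most $9\cdot32^2\,\Gamma$.

Adding the two counts gives $\mathbb E\mathcal N\le3+C\Gamma$, and $\Gamma\le512U^2T/s^2$. ∎

**Proof of Lemma B.6.** Let $k=\lfloor\tau/2\rfloor\ge\tau/3$. For each client, pair query $l$ with query $l+k$, for $0\le l<k$. By (3),

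$$
Y^m_{t,l+k}-(1-\eta_t)^kY^m_{t,l}=\eta_t\sum_{j<k}c_j\,b^m_{t,l+j},\qquad c_j=(1-\eta_t)^{k-1-j}\in[\tfrac34,1]. \tag{7}
$$

The sum has norm at least $\frac34kv$ in (b), and at least $\frac34\sqrt k\,v$ in (c). In (d), its squared norm equals

$$
v^2\,\frac{\tau\sum c_j^2-(\sum c_j)^2}{\tau-1}\ge v^2\,\frac{\tau-k}{\tau-1}\sum c_j^2\ge\frac{kv^2}4.
$$

Since $\eta_t=h_t/(\beta\tau)$, the right side of (7) has norm at least $h_ts'/4$ in all three families.

If $h_t\ge8W/s'$, each pair therefore contains a query with $\|Y\|\ge W$. Then $p_t\ge1/3$ and $h_t(1-40p_t)\le0$. Consequently every round satisfies $h_t(1-40p_t)\le8W/s'$. A passage must contain at least $s'/(16W)$ rounds, so $\mathcal N\le16WT/s'$. ∎
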